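# Profiled Estimation of Misspecified Differential Equations with Rough Inputs: Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that profiled estimation, with a small penalty and a tapered outer criterion, can recover true parameters from one noisy record on a fixed interval when the differential equation is wrong. The error in the equation need be neither small nor smooth. We assume that it has bounded energy and does not respond instantaneously to the input, that the input is a known random process of diffusion or jump type, that the vector field is smooth and bounded, and that all modelled components are measured. The centred and rescaled profiled criterion then converges to a quadratic variation. No method can exclude a parameter value at which this limit vanishes almost surely.

Under a uniform excitation condition, profiling attains the minimax rate $n^{-s/(2s+3)}$ over classes of errors of smoothness $0<s\le1$. When only the energy of an exogenous error is bounded, the minimax rate is $1/\log n$, and a sum of profiled criteria attains it. In a simple example, joint minimization over states and parameters is inconsistent for every deterministic choice of penalty.

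## 1 Introduction

[Ramsay *et al.* 2007] estimate the parameters of a system

$$\dot x(t)=f(x,u|\theta),\qquad t\in[0,1],\tag{1}$$

with $d$ outputs $x$ and known inputs $u$, by fitting curves that satisfy (1) only approximately. Part of the appeal is that (1) is seldom exactly right. We ask whether the method can find the true parameter $\theta_0$ when the data come instead from

$$\dot x(t)=f(x,u|\theta_0)+g(t).\tag{2}$$

The unknown forcing $g$ stands for disturbances, incorrect rate laws and omitted state variables. We observe the input path and

$$y_j=x(t_j)+\sigma\xi_j,\qquad t_j=j/n,\quad 0\le j\le n,$$

where $\sigma>0$ is fixed and the $\xi_j$ are independent standard normal vectors.

The *inner optimization* chooses $z_\theta$ in the Sobolev space $W^1$ to minimize

$$J(z|\theta)=\frac1n\sum_j|y_j-z(t_j)|^2+\lambda\int_0^1|\dot z-f(z,u|\theta)|^2dt.\tag{3}$$

The *outer optimization* discards the penalty and chooses $\hat\theta_\lambda$ to minimize

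$$H_\lambda(\theta)=\frac1n\sum_j\chi(t_j)^2|y_j-z_\theta(t_j)|^2,\qquad \chi(t)=4t(1-t).\tag{4}$$

We have added the taper $\chi$ to suppress boundary layers. As in the theorems of [Hooker, 2007], we work in $W^1$ rather than in a finite basis.

[Hooker, 2007] studies the limit $\lambda\to\infty$, which is least squares over exact solutions of (1). [Qi and Zhao, 2010] prove efficiency in that regime when $g=0$. For $g\ne0$ least squares is in general biased. The evidence we know of on profiling in this case is numerical, as in [Clairon and Brunel, 2014].

We study the opposite limit, $\lambda\to0$. Let

$$m_\theta(t)=f(x(t),u(t)|\theta)-f(x(t),u(t)|\theta_0),\qquad Q(\theta)=\int_0^1\chi^2\,d[m_\theta],$$

where $[\,\cdot\,]$ is quadratic variation, summed over components. Under the assumptions of Section 2, if also $n\lambda^{3/2}\to\infty$, then

$$\lambda^{-3/2}\{H_\lambda(\theta)-H_\lambda(\theta_0)\}\longrightarrow \tfrac14Q(\theta)$$

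uniformly in $\theta$, in probability (Theorem 2.2). The limit is minimized at $\theta_0$ however large $g$ is. It detects those changes in $\theta$ that interact with the rough input, and the same theorem shows that values with $Q(\theta)=0$ almost surely cannot be excluded at all.

When $Q$ has a quadratic minimum, Theorems 2.3 and 2.4 give rates of convergence, and Theorem 2.5 gives matching lower bounds. Section 3 shows that dropping the penalty from (4) is essential. Minimizing (3) jointly in $z$ and $\theta$, as physics-informed methods do [Raissi *et al.* 2019], can fail for every $\lambda$.

The mechanism is as follows. At a jump of the input, a wrong $\theta$ leaves a residual spike whose height and width are of order $\sqrt\lambda$. The residual due to $g$ may be far larger in norm. However, it is nearly the same for every $\theta$, and it is nearly orthogonal to the spikes.

There are linear precedents. If $f=\theta u$, then (2) is a partially linear regression. The joint estimate is then a partial spline, whose bias was studied by [Rice, 1986], and the profiled estimate is a weighted form of that of [Speckman, 1988]. See also [Shiau and Wahba, 1988], and [Card *et al.* 2015] for identification from kinks.

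The closest work is [Datta and Stein, 2025]. In one dimension they show that a regression slope between Gaussian processes is consistently estimable when the covariate is less than half a derivative smoother than the confounder. For a Brownian input, finite energy of $g$ corresponds to the boundary of that condition. We treat this boundary case, allow nonlinear dynamics and a forcing that depends on the past of the input, and obtain minimax rates.

Confounding between parameters and model error is familiar from [Kennedy and O'Hagan, 2001]. Random inputs overcome it for linear systems on long records [Simchowitz *et al.* 2019]. They also identify exactly specified analytic models from one experiment [Boullé *et al.* 2026].

## 2 Theorems and Proofs

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, with $\mathcal F_t=\mathcal F_0$ for $t<0$. The errors $\xi_j$ are independent of $\mathcal F_1$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|\cdot\|_W$ for that of $W^1$. We make the following assumptions.

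**(A1)** $\theta_0$ lies in a compact box $\Theta$ with non-empty interior, over which (4) is minimized. The function $f$ is smooth, and it and each of its derivatives are bounded.

**(A2)** $u(t)=u(0)+\int_0^t\beta\,dt'+M^u(t)$ is adapted and càdlàg. Here $|\beta|\le C_0$, and $M^u$ is a square integrable martingale with $d\langle M^u\rangle\le C_0\,dt$.

**(A3)** $x(0)$ is $\mathcal F_0$-measurable, $g$ is progressively measurable, and $\|g\|\le\delta$ almost surely.

**(A4)** $\nu(a)=o(\sqrt a)$ as $a\to0$, where

$$\nu(a)^2=E\int_0^1\big|g(t)-E[g(t)|\mathcal F_{t-a}]\big|^2dt .$$

Assumption (A2) covers diffusions with bounded coefficients and inputs that switch among bounded levels at Poisson times. Time itself may be a coordinate of $u$. An unbounded $f$ can be modified outside a bounded region known to contain $(x,u)$. Assumption (A4) says that $g$ does not react instantaneously to the input. It holds for every fixed $g\in L^2$, and for every $g$ that reacts only after a fixed delay.

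For $0<h\le1$ define

$$\Omega_h=\inf_{\gamma\in W^1}\big(\|g-\gamma\|+h\|\gamma\|_W\big),\qquad \omega(h)=(E\,\Omega_h^2)^{1/2},\qquad \bar\nu(h)=h^{-1/2}\sum_{k\ge1}e^{-k/4}\nu(kh).$$

Then $h\|g\|\le\Omega_h\le\|g\|$. By dominated convergence, $\omega(h)\to0$ under (A3), and $\bar\nu(h)\to0$ under (A4).

We use the following classes of forcings satisfying (A3), and the following rates.

- For $0<s\le1$, $\mathcal G_s$ consists of those $g$ with $\omega(h)\le\delta h^s$ and $\nu(h)\le\delta h^{s+1/2}$ for all $h\le1$. Put $r_n=n^{-s/(2s+3)}$.
- $\mathcal G_0$ consists of all $\mathcal F_0$-measurable $g$. Put $r_n=1/\log n$.

For example, suppose that the true system has an omitted state $\tilde x$ with $\mathcal F_0$-measurable initial value, and that $g=b_1(x,\tilde x)$ and $d\tilde x/dt=b_2(x,\tilde x,u)$. If $b_1,b_2$ are smooth and bounded with bounded derivatives, then $g\in\mathcal G_1$ for some $\delta$. Indeed, $\dot g$ is bounded and has mean square increments $O(a)$ over lags $a$, so that $\nu(a)=O(a^{3/2})$.

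Finally, we measure excitation by

$$\mu=\inf_{\theta\ne\theta_0}Q(\theta)/|\theta-\theta_0|^2 .$$

In Sections 2.1–2.4 we assume (A1)–(A3), put $h=\sqrt\lambda\le1$, and suppose that $nh^3\ge1$. Constants $C$ depend only on $f,\Theta,\sigma,C_0,\delta$ and $s$.

### 2.1 Preliminaries

We use *node vectors* $(v_0,\dots,v_n)$ and *cell vectors* $(q_1,\dots,q_n)$, with entries in $\mathbb R^d$ and inner product $\langle\cdot,\cdot\rangle=n^{-1}\sum$. A cell vector is identified with a step function on the cells $(t_{j-1},t_j]$, and $\bar q$ denotes the cell averages of a function $q$. Linear interpolation $L$ of node vectors has norm at most one. For $v\in W^1$, the norm $\|v\|$ is at most the norm of the node values of $v$ plus $\|\dot v\|/n$.

Let $(Dv)_j=n(v_j-v_{j-1})$, so that $(D^Tq)_i=n(q_i-q_{i+1})$ with $q_0=q_{n+1}=0$. Define

$$S=(I+\lambda D^TD)^{-1},\qquad K=\lambda SD^T,\qquad G=I-DK=(I+\lambda DD^T)^{-1}.$$

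For node vectors put $\|v\|_h^2=\|v\|^2+\lambda\|Dv\|^2=\langle v,S^{-1}v\rangle$. The spectral theorem and the product rule give

$$\|Sv\|_h\le\|v\|,\quad \|Kq\|_h\le h\|q\|,\quad \|(I-S)v\|_h\le\|v\|_h,\quad\|\chi^2v\|_h\le C\|v\|_h.\tag{5}$$

Let $\kappa(i)=\frac{1-\varrho}{1+\varrho}\varrho^{|i|}$, where $\varrho\in(0,1)$ solves $1-\varrho=\sqrt\varrho/(nh)$. By the method of images,

$$S_{ij}=\sum_{k\in\mathbb Z}\{\kappa(i-j+2k(n+1))+\kappa(i+j+1+2k(n+1))\},$$

$$G_{ij}=\sum_{k\in\mathbb Z}\{\kappa(i-j+2k(n+1))-\kappa(i+j+2k(n+1))\}.$$

Hence the rows of $S$ sum to one, $\operatorname{tr}S\le C/h$, and

$$0\le nS_{ij}\le Ch^{-1}e^{-|t_i-t_j|/2h},\qquad n|(DS)_{ij}|\le Ch^{-2}e^{-|t_i-t_j|/2h}.\tag{6}$$

With $d_i=\min(t_i,1-t_i)$, we also have

$$|S_{ij}-\kappa(i-j)|+|G_{ij}-\kappa(i-j)|\le \frac{C}{nh}e^{-(d_i+d_j)/2h},\qquad nh\sum_{i\in\mathbb Z}\kappa(i)^2=\tfrac14+O(h).\tag{7}$$

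The noise enters through $\eta=\|S\sigma\xi\|_h/h$, which satisfies

$$E\eta^2\le C/(nh^3),\qquad |\langle\sigma\xi,v\rangle|\le h\eta\|v\|_h.\tag{8}$$

**Lemma 2.1.** *If $\gamma\in W^1$, then $K\bar\gamma=\lambda Sa+b$, where $a$ does not depend on $h$ and*

$$\|a\|\le\|\dot\gamma\|,\qquad \|b\|_h\le Ch^{3/2}\|\gamma\|_W,\qquad\|\chi b\|\le Ch^{5/2}\|\gamma\|_W.$$

*Consequently*

$$\|\chi K\bar g\|\le Ch\Omega_h,\qquad\|K\bar g\|_h\le Ch^{1/2}\Omega_h,\qquad\|g-\bar g\|\le C\Omega_h.\tag{9}$$

*Proof.* Let $a$ consist of the interior entries of $D^T\bar\gamma$, which are those of $-L^*\dot\gamma$. The two end entries are at most $Cn\|\gamma\|_W$. By (6), their image $b$ under $\lambda S$ satisfies $|b_i|+h|(Db)_i|\le Che^{-d_i/2h}\|\gamma\|_W$. Since $\chi(t_i)\le4d_i$, the bounds on $b$ follow. For (9), write $g=\gamma+(g-\gamma)$, use (5) on the second term, and minimize over $\gamma$. □

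Call $\Gamma(t)=\varphi(x(t),u(t))$ *regular* if $\varphi$ and its first two derivatives are bounded. Constants below may depend on these bounds. By Itô's formula, $\Gamma-M$ lies in $W^1$ with $\|\Gamma-M\|_W\le C$, for a martingale $M$ with $M(0)=0$, $[M]=[\Gamma]$ and $d\langle M\rangle\le C\,dt$. In particular,

$$E\big[|\Gamma(t+a)-\Gamma(t)|^2\,\big|\,\mathcal F_t\big]\le Ca.\tag{10}$$

Write $\Delta_jM=M(t_{j+1})-M(t_j)$. Let $\nabla M$ be the node vector with entries $n\Delta_jM$ for $j<n$ and last entry zero, and put $U=\lambda S\nabla M$.

**Lemma 2.2.** *Let $\Gamma,\Gamma'$ be regular.*

*(a) $K\bar\Gamma=-U+\lambda Sa+b$, where $a$ does not depend on $h$, $\|a\|\le C$ and $E\|\chi b\|^2\le Ch^5$.*

*(b) $E\|K\bar\Gamma\|_h^2\le Ch^3$.*

*(c) $E\big|h^{-3}\langle\chi^2K\bar\Gamma,K\bar\Gamma'\rangle-\frac14\int\chi^2d[\Gamma,\Gamma']\big|\le C\sqrt h$.*

*Proof.* Apply Lemma 2.1 to $\Gamma-M$. For the cell vector $M^*=(M(t_j))_{j\ge1}$ we have $E\|\bar M-M^*\|^2\le C/n\le Ch^3$. Moreover $D^TM^*=-\nabla M$ apart from an end entry $nM(1)$, which is treated as in Lemma 2.1. This gives (a), together with $E\|b\|_h^2\le Ch^3$. Orthogonality of increments gives $E\|U\|_h^2\le C\lambda^2\operatorname{tr}S$, and (b) follows.

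In (c) we may replace $K\bar\Gamma,K\bar\Gamma'$ by $-U,-U'$ at a cost $C\sqrt h$. Now

$$h^{-3}\langle\chi^2U,U'\rangle=\sum_{j,k}c_{jk}\,\Delta_jM\cdot\Delta_kM',\qquad c_{jk}=nh(S\chi^2S)_{jk}.$$

By (6) and (7), $|c_{jk}|\le Ce^{-|t_j-t_k|/4h}$ and $c_{jj}=\chi(t_j)^2/4+O(h)$. The sums over $j<k$ and over $j>k$ are martingale sums with second moments at most $Cn^{-2}\sum c_{jk}^2\le Ch$.

On the diagonal, integration by parts shows that the quantities $\Delta_jM\cdot\Delta_jM'-\Delta_j[M,M']$ are martingale differences with second moments $O(n^{-2})$. The diagonal therefore differs from $\frac14\int\chi^2d[M,M']$ by $O(h+n^{-1/2})$ in mean. □

The next lemma gives the near-orthogonality between the forcing and the input.

**Lemma 2.3.** *If $\Gamma$ is regular and $A$ is a regular matrix process, then*

$$E|\langle\chi^2K\bar g,K\bar\Gamma\rangle|+E|\langle\chi^2\lambda SL^*(A^Tg),K\bar\Gamma\rangle|\le Ch^3\{\omega(h)+\bar\nu(h)\}.$$

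*Proof.* Let $\psi$ be a square integrable process, and define $\nu_\psi,\bar\nu_\psi$ as for $g$. Let $a_j(t)$ be non-random with $|a_j(t)|\le Ch^{-1}e^{-|t-t_j|/4h}$. We first show that

$$E\Big|\sum_j\Delta_jM\cdot\!\int a_j\psi\,dt\Big|\le C\Big(\frac1n\sum_jE\Big|\int a_j\psi\,dt\Big|^2\Big)^{1/2}+C\bar\nu_\psi(h).\tag{11}$$

Put $\psi_j(t)=E[\psi(t)|\mathcal F_{t_j}]$. Replacing $\psi$ by $\psi_j$ in the $j$th term gives a martingale sum. By Jensen's inequality it is bounded in mean by the first term on the right.

To bound the difference, fix $t$ and consider the block $B_k=\{j:kh\le t-t_j<(k+1)h\}$, where $k\in\mathbb Z$. If $i$ is its first index, the block contributes

$$(\psi-\psi_i)\cdot\sum_{j\in B_k}a_j\Delta_jM\;-\;\sum_{j\in B_k}a_j(\psi_j-\psi_i)\cdot\Delta_jM .$$

Use the Cauchy–Schwarz inequality on the first term and orthogonality of increments on the second. Each has mean absolute value at most

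$$Ch^{-1/2}e^{-|k|/4}\big(E|\psi(t)-\psi_i(t)|^2\big)^{1/2}.$$

Since $t_i>t-(|k|+1)h$, integrating over $t$ and summing over $k$ proves (11).

By Lemma 2.2(a), (9) and $h\|g\|\le\Omega_h$, replacing $K\bar\Gamma$ by $-U$ in the statement costs at most $Ch^3\omega(h)$. Next,

$$\langle\chi^2K\bar g,U\rangle=h^3\sum_j\Delta_jM\cdot(h^{-1}S\chi^2K\bar g)_j .$$

By (6), the sum has the form (11) with $\psi=g$. By (9), the first term on the right of (11) is then at most $C\omega(h)$.

Similarly, $\langle\chi^2\lambda SL^*\psi,U\rangle$ is $h^4$ times a sum of the form (11), which we use with $\psi=A^Tg$. Compare $\psi(t)$ with $A((t-a)_+)^TE[g(t)|\mathcal F_{t-a}]$. By (10),

$$\nu_\psi(a)\le C\nu(a)+C\sqrt a\,(E\|g\|^2)^{1/2}.$$

The second inner product is therefore at most $Ch^4\{(E\|g\|^2)^{1/2}+\bar\nu(h)\}$ in mean, which suffices. □

We need these bounds uniformly in $\theta$. Write $m_\theta=\Gamma_\theta(\theta-\theta_0)$, where $\Gamma_\theta$ is the average of $\partial_\theta f(x,u|\cdot)$ over the segment from $\theta_0$ to $\theta$. The columns of $\Gamma_\theta$ and their $\theta$-derivatives are regular, with uniform constants. Their covariations are smooth in $\theta$, as follows from

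$$d[\Gamma,\Gamma']=\operatorname{tr}(\varphi_u\,d[u]^c\,\varphi_u'^{\,T})+(\text{product of the jumps of }\Gamma,\Gamma'),$$

where $[u]^c$ is the continuous part of the covariation matrix of $u$. On a box,

$$\sup_\Theta|Z|\le C\sum_{|\alpha|\le\dim\Theta}\int_\Theta|\partial^\alpha Z|\,d\theta.\tag{12}$$

Thus every moment bound for an expression linear or bilinear in $\Gamma_\theta$ also holds for its supremum over $\theta$. We use this without further comment.

### 2.2 The inner optimization

Let $e_\theta$ be the node vector $y-z_\theta$, and let $A_\theta=f_x(x,u|\theta)$.

**Theorem 2.1.** *There is a constant $h_0>0$ such that the following holds whenever $h\le h_0$ and $\eta\le1$. For each $\theta$, $J(\cdot|\theta)$ has exactly one stationary point in $W^1$. This point is the minimizer and is continuous in $\theta$. Moreover,*

$$e_\theta-e_{\theta_0}=-K\bar m_\theta+\rho_\theta,\qquad\|\rho_\theta\|_h\le Ch^2|\theta-\theta_0|,\tag{13}$$

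$$e_{\theta_0}=(I-S)\sigma\xi+K\bar g-\lambda SL^*(A_{\theta_0}^Tg)+\rho,\qquad\|\rho\|\le Ch^{3/2}(\eta+\Omega_h).\tag{14}$$

*Proof.* A minimizer exists by weak compactness, since $f$ is bounded and $W^1$ embeds compactly in the continuous functions. Let $z$ be any stationary point, with residual $e$, and put

$$v=z-x,\qquad p=\dot z-f(z,u|\theta),$$

$$q=g-f(z,u|\theta)+f(x,u|\theta_0),\qquad w=f_x(z,u|\theta)^Tp .$$

Then $\dot v=p-q$, and $e=\sigma\xi-v$ at the nodes. Stationarity means that

$$\langle e,\phi\rangle=\lambda\int(p\cdot\dot\phi-w\cdot\phi)\,dt\qquad\text{for all }\phi\in W^1.$$

Test functions that vanish at the nodes give $\dot p=-w$ within each cell, so $\|p-\bar p\|\le\|w\|/n$. Piecewise linear test functions give $e=\lambda(D^T\bar p-L^*w)$. Substituting $\bar p=Dv+\bar q$, we find that at the nodes

$$v=S\sigma\xi-K\bar q+\lambda SL^*w,\qquad e=(I-S)\sigma\xi+K\bar q-\lambda SL^*w.\tag{15}$$

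Let $X=\|p\|+\|\dot v\|+\|v\|/h$. These relations and (5) give

$$X\le C(\eta+\|q\|+h\|w\|).$$

Also $\|w\|\le CX$ and $\|q\|\le\|g\|+C|\theta-\theta_0|+ChX$. For small $h$, therefore,

$$X\le C(\eta+\|g\|+|\theta-\theta_0|)\le C,\qquad\|v\|_\infty\le C\sqrt h .\tag{16}$$

The last bound uses $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|\dot v\|$.

Now take stationary points for two parameter values, and denote differences by $\Delta$. The differences obey the same linear relations with $\xi$ removed. Hence $X_\Delta=\|\Delta p\|+\|\Delta\dot v\|+\|\Delta v\|/h$ is at most $C(\|\Delta q\|+h\|\Delta w\|)$. By (16),

$$\|\Delta q\|\le C(|\Delta\theta|+hX_\Delta),\qquad\|\Delta w\|\le C(|\Delta\theta|+X_\Delta).$$

For small $h$ it follows that

$$X_\Delta+\|\Delta w\|\le C|\Delta\theta|,\qquad\|\Delta v\|_\infty\le C\sqrt h\,|\Delta\theta|.\tag{17}$$

This proves uniqueness and continuity.

Compare $\theta$ with $\theta_0$, marking quantities at $\theta_0$ by the subscript $0$. Then $\Delta q=-m_\theta-d_\theta$, where

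$$\|d_\theta\|\le C\|\Delta v\|+C|\Delta\theta|\,\|v_0\|\le Ch|\Delta\theta|.\tag{18}$$

Thus (15) gives (13), with $\rho_\theta=-K\bar d_\theta-\lambda SL^*\Delta w$.

Finally, put $\epsilon=\eta+\Omega_h$. By (16), $X_0\le C\epsilon/h$, and so $\|q_0-g\|\le C\|v_0\|\le C\epsilon$. Inserting this and (9) into (15) gives

$$\|v_0\|\le Ch^{1/2}\epsilon,\qquad\|Dv_0\|\le Ch^{-1/2}\epsilon.$$

Hence $\|q_0-g\|\le Ch^{1/2}\epsilon$. The identity

$$p_0-g=(p_0-\bar p_0)+Dv_0+(\bar q_0-\bar g)+(\bar g-g)$$

gives $\|p_0-g\|\le Ch^{-1/2}\epsilon$. Therefore

$$\|w_0-A_{\theta_0}^Tg\|\le C\|p_0-g\|+C\|v_0\|_\infty\|g\|\le Ch^{-1/2}\epsilon .$$

Equation (14) now follows from (15) and (5). □

### 2.3 The outer optimization

We take measurable choices of minimizers. The choice made on the event $\eta>1$ will not matter.

**Lemma 2.4.** *Let $h\le h_0$. There are random variables $Z_1,Z_2\ge0$ with*

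$$EZ_1\le C\{\omega(h)+\bar\nu(h)+(nh^3)^{-1/2}\},\qquad EZ_2\le C\sqrt h,$$

*such that, on the event $\eta\le1$ and for all $\theta$,*

$$\big|h^{-3}\{H_\lambda(\theta)-H_\lambda(\theta_0)\}-\tfrac14Q(\theta)\big|\le Z_1|\theta-\theta_0|+Z_2|\theta-\theta_0|^2 .$$

*Proof.* With $\Delta e=e_\theta-e_{\theta_0}$,

$$H_\lambda(\theta)-H_\lambda(\theta_0)=\|\chi\Delta e\|^2+2\langle\chi^2e_{\theta_0},\Delta e\rangle .$$

By (13) and Lemma 2.2(b,c), $h^{-3}\|\chi\Delta e\|^2$ differs from $Q(\theta)/4$ by at most $Z_2|\Delta\theta|^2$. We expand the cross term using (13) and (14).

First consider the terms containing $\rho_\theta$. By (5) and (8),

$$|\langle\chi^2(I-S)\sigma\xi,\rho_\theta\rangle|\le Ch^3\eta|\Delta\theta|.$$

By (9) and (14), the rest of $\chi e_{\theta_0}$ has norm at most $Ch(\eta+\Omega_h)$. It therefore contributes at most $Ch^3(\eta+\Omega_h)|\Delta\theta|$.

The other terms are inner products with $K\bar m_\theta=K\bar\Gamma_\theta\Delta\theta$. Let $\Gamma$ be regular. Given $\mathcal F_1$, the variable $\langle\chi^2(I-S)\sigma\xi,K\bar\Gamma\rangle$ is centred normal with variance at most $\sigma^2\|K\bar\Gamma\|^2/n$. Its mean absolute value is thus at most $Ch^3(nh^3)^{-1/2}$.

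Lemma 2.3 bounds the next two terms of (14). The term containing $\rho$ is at most $Ch^{3/2}(\eta+\Omega_h)\sup_\theta\|K\bar\Gamma_\theta\|\,|\Delta\theta|$, which is handled by Lemma 2.2(b) and the Cauchy–Schwarz inequality. Adding these bounds defines $Z_1$. □

**Theorem 2.2.** *Assume (A1)–(A4).*

*(a) If $\lambda\to0$ and $n\lambda^{3/2}\to\infty$, then in probability*

$$\sup_{\theta\in\Theta}\big|\lambda^{-3/2}\{H_\lambda(\theta)-H_\lambda(\theta_0)\}-\tfrac14Q(\theta)\big|\to0,\qquad\operatorname{dist}(\hat\theta_\lambda,\{Q=0\})\to0 .$$

*In particular, $\hat\theta_\lambda\to\theta_0$ on the event that $\theta_0$ is the only zero of $Q$.*

*(b) If $Q(\theta)=0$ almost surely for some fixed $\theta$, then the same data are generated by the parameter $\theta$ and a forcing that satisfies (A3), for some $\delta$, and (A4).*

*Proof.* The first limit follows from Lemma 2.4 and (8). It implies that $Q(\hat\theta_\lambda)\to0$. Since $Q$ is continuous on the compact set $\Theta$, the second limit follows.

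For (b), note that $\dot x=f(x,u|\theta)+(g-m_\theta)$. If $Q(\theta)=0$ almost surely, the martingale part of $m_\theta$ vanishes. Then $\|m_\theta\|_W\le C$, so $\nu_{m_\theta}(a)\le Ca$. □

The $o(\sqrt a)$ in (A4) cannot be weakened to $O(\sqrt a)$. By (10), the forcing $g-m_\theta$ would then be admissible for every $\theta$, and nothing could be identified.

**Theorem 2.3.** *Assume (A1)–(A3), let $0<s\le1$, and take $\lambda=n^{-2/(2s+3)}$. For all $\mu_0,T>0$,*

$$\limsup_{n\to\infty}\ \sup_{\theta_0\in\Theta,\ g\in\mathcal G_s}\Pr\big(|\hat\theta_\lambda-\theta_0|>Tr_n,\ \mu\ge\mu_0\big)\le\frac{C}{\mu_0T}.$$

*Proof.* We have $H_\lambda(\hat\theta_\lambda)\le H_\lambda(\theta_0)$. So if $\mu>0$, $\eta\le1$ and $Z_2\le\mu/8$, Lemma 2.4 gives

$$|\hat\theta_\lambda-\theta_0|\le8Z_1/\mu.\tag{19}$$

On $\mathcal G_s$ we have $\omega(h)+\bar\nu(h)\le Ch^s$, so $EZ_1\le Cr_n$. Apply Markov's inequality to $Z_1$, $Z_2$ and $\eta^2$. □

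### 2.4 Summing over the smoothing parameter

On $\mathcal G_0$ the function $\omega(h)$ does not tend to zero uniformly, so Lemma 2.4 gives no uniform result. However, the effects of $g$ at different scales are almost orthogonal. We exploit this by combining many values of $\lambda$.

Let $\mathcal H$ be the set of powers of two in $[n^{-1/4},n^{-1/8}]$, and let $\hat\theta_\Sigma$ minimize

$$H_\Sigma(\theta)=\sum_{h\in\mathcal H}h^{-3}H_{h^2}(\theta).$$

**Theorem 2.4.** *Assume (A1)–(A3). For all $\mu_0,T>0$,*

$$\limsup_{n\to\infty}\ \sup_{\theta_0\in\Theta,\ g\in\mathcal G_0}\Pr\big(|\hat\theta_\Sigma-\theta_0|>T/\log n,\ \mu\ge\mu_0\big)\le\frac{C}{\mu_0T}.$$

*Proof.* We work on the event that $\eta\le1$ for all $h\in\mathcal H$, which has probability at least $1-Cn^{-1/4}$. Since $|\mathcal H|$ is of order $\log n$, it suffices to show that

$$\big|H_\Sigma(\theta)-H_\Sigma(\theta_0)-\tfrac14|\mathcal H|Q(\theta)\big|\le Z|\Delta\theta|\quad\text{for all }\theta,\qquad EZ\le C.\tag{20}$$

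Indeed, (20) gives $|\hat\theta_\Sigma-\theta_0|\le4Z/(\mu|\mathcal H|)$.

Call a term *negligible* if, for all $\theta$, its norm is at most $Z_h|\Delta\theta|$ with $EZ_h\le C\{\sqrt h+(nh^3)^{-1/2}\}$. The sum of such terms over $\mathcal H$ meets the bound in (20).

By (15) and (16), $\|e_{\theta_0}-(I-S)\sigma\xi-K\bar g\|\le Ch^2$. The proof of Lemma 2.4 therefore shows that

$$h^{-3}\{H_\lambda(\theta)-H_\lambda(\theta_0)\}=\tfrac14Q(\theta)-2h^{-3}\big\langle\chi^2K\bar g,\;K\bar m_\theta+K\bar d_\theta+\lambda SL^*\Delta w\big\rangle$$

up to negligible terms.

For any $\tau\ge0$, the sum of $h\tau/(1+h^2\tau^2)$ over all powers of two is bounded by a constant. Apply this to the singular values of $D$. With $\alpha_h=\|K\bar g\|/h$, we obtain

$$\sum_h\alpha_h^2\le C,\qquad\Big\|\sum_hhS^kD^T\bar g\Big\|\le C\quad(k=2,3).\tag{21}$$

Put $\Psi_h=h^{-1}S\chi^2K\bar g$. By (6), $\|S\chi^2-\chi^2S\|\le Ch$, so

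$$\Psi_h=\chi^2hS^2D^T\bar g+O(h),\qquad\Big\|\sum_h\Psi_h\Big\|\le C.\tag{22}$$

We treat the three inner products in turn.

*The term in $m_\theta$.* Apply Lemma 2.2(a) to the columns of $\Gamma_\theta$. The contribution of $b$ is negligible. The remaining parts sum to $\langle\sum_h\Psi_h,\,a-\nabla M\rangle$. This has bounded second moment by (22), because $\Psi_h$ is $\mathcal F_0$-measurable.

*The term in $d_\theta$.* Its size is at most $2\alpha_h\|d_\theta\|/h$. By (13), (17) and Lemma 2.2(b), $\|\Delta v\|/h$ is negligible. By (15) and (16), $\|v_0\|/h\le C(\alpha_h+\eta+h)$. Thus (18) bounds the term by $C\alpha_h^2|\Delta\theta|$ plus a negligible one, and (21) applies.

*The term in $\Delta w$.* This is a constant multiple of $\langle L\Psi_h,\Delta w\rangle$. From

$$\Delta\bar p=-D\Delta e-\bar m_\theta-\bar d_\theta,$$

together with (10), (13), (17), (18) and Lemma 2.2(b), we see that $\Delta p+m_\theta$ is negligible. From (15), $\|p_0-G\bar g\|\le C(\eta+h)$. The supremum norm bounds in (16) and (17) now give

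$$\Delta w=-A_\theta^Tm_\theta+(A_\theta-A_{\theta_0})^TG\bar g+\text{negligible}.$$

The first summand does not depend on $h$, so (22) handles it. In the second, $A_\theta-A_{\theta_0}$ is a combination of regular matrix processes with the entries of $\Delta\theta$ as coefficients. By (12), it remains to prove that for each regular $B$,

$$E\Big|\sum_h\langle L\Psi_h,B^TG\bar g\rangle\Big|\le C.\tag{23}$$

Regard cell vectors as node vectors with zeroth entry zero. Since $\|D\Psi_h\|\le C/h$, replacing $L\Psi_h$ by the step function with values $\Psi_{h,1},\dots,\Psi_{h,n}$ costs $C/(nh)$. By (7), $\|\chi^2(G-S)\bar g\|\le Ch$. With (22), the summand in (23) is therefore

$$\langle hS^2D^T\bar g,\;FS\bar g\rangle+O(h),$$

where $F$ is multiplication by $F_i=\chi(t_i)^2\bar B_i^T$.

By (10), $E[\,|F_i-F_j|^2\,|\mathcal F_0]\le C|t_i-t_j|$. Since the rows of $S$ sum to one and $g$ is $\mathcal F_0$-measurable,

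$$E\|(FS-SF)\bar g\|^2\le\frac Cn\,E\sum_{i,j}S_{ij}|t_i-t_j|\,|\bar g_j|^2\le Ch .$$

Up to an error of mean at most $C\sum_h\sqrt h$, the sum in (23) is thus $\langle\sum_hhS^3D^T\bar g,F\bar g\rangle$. This is bounded by (21). □

### 2.5 Lower bounds

**Theorem 2.5.** *Assume (A1) and (A2), fix $x(0)$ and $\delta>0$, and let $0\le s\le1$. There is $c>0$ with the following property. For all large $n$ and every estimator $\tilde\theta(y,u)$, there are $\theta_0\in\Theta$ and a non-random $g\in\mathcal G_s$ such that*

$$\Pr(|\tilde\theta-\theta_0|\ge cr_n)\ge c .$$

*Proof.* We use the van Trees argument [Gill and Levit, 1995], along a direction in which $g$ cancels the low frequencies of a change in $\theta$.

Let $N=\lceil n^{1/(2s+3)}\rceil$ and $0<\varepsilon\le1$. Define

$$b=\varepsilon N^{-s},\quad b_k^2=\varepsilon^2N^{-s}k^{-1-s}\qquad(s>0),$$

$$b=\varepsilon/\log N,\quad b_k^2=\varepsilon^2/(k\log N)\qquad(s=0).$$

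In both cases $\sum_{k\le N}k^{2s}b_k^2\le C\varepsilon^2$. Constants in this proof do not depend on $\varepsilon$.

Let $\theta_0$ be the centre of $\Theta$ with $\tau$ added to its first coordinate, where $\tau$ has density $\pi_b(\tau)=b^{-1}\cos^2(\pi\tau/2b)$ on $[-b,b]$. Let $\phi_1=1$ and $\phi_k=\sqrt2\cos(\pi(k-1)t)$ for $k\ge2$. Put

$$g=\sum_{k\le N}g_k\phi_k,\qquad g_k=b_k\zeta_k,$$

with standard normal vectors $\zeta_k$. The variables $\tau,\zeta_1,\dots,\zeta_N$ are independent of each other and of $(u,\xi)$.

Let $\Gamma=\partial_{\theta_1}f(x,u|\theta_0)$, with cosine coefficients $\Gamma_k$. It is bounded, and $E|\Gamma(t)-\Gamma(t')|^2\le C|t-t'|$. Its linear interpolant on a mesh of width $1/m$ has mean squared error at most $C/m$, and the derivative of this interpolant has mean squared norm at most $Cm$. Hence

$$E\sum_{k>m}|\Gamma_k|^2\le C/m .\tag{24}$$

Summing over dyadic blocks gives

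$$E\sum_{k\le N}|\Gamma_k|^2/b_k^2\le C/b^2.\tag{25}$$

By Grönwall's inequality, the derivative of $x$ with respect to any coordinate of any $g_l$ is bounded and Lipschitz in $t$, uniformly in $l$. So (24) and (25) also hold for the corresponding derivative of $\Gamma$.

Condition on $u$, and consider the vector field

$$\mathcal D=\partial_\tau-\sum_{k\le N}\Gamma_k\cdot\partial_{g_k}.$$

The function $\mathcal Dx$ starts at zero and satisfies

$$\frac{d}{dt}\mathcal Dx=A_{\theta_0}\mathcal Dx+\sum_{k>N}\Gamma_k\phi_k .$$

Let $V$ be the integral from $0$ to $t$ of the last sum. By (24) and orthogonality of sines, $E\|V\|^2\le CN^{-3}$ and $E\|\dot V\|^2\le C/N$. Grönwall's inequality gives $\|\mathcal Dx-V\|_\infty\le C\|V\|$. Since $N\le n$,

$$E\sum_j|\mathcal Dx(t_j)|^2\le Cn(N^{-3}+n^{-2}N^{-1})\le C/b^2.\tag{26}$$

Let $\tilde\tau$ be the estimate of $\tau$ implied by $\tilde\theta$, truncated to $[-b,b]$. Integration by parts along $\mathcal D$ gives $E[(\tilde\tau-\tau)\mathcal S]=1$, where

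$$\mathcal S=\frac{\pi_b'(\tau)}{\pi_b(\tau)}+\sum_{k\le N}\frac{\Gamma_k\cdot\zeta_k-\operatorname{div}_{\zeta_k}\Gamma_k}{b_k}+\frac1\sigma\sum_j\xi_j\cdot\mathcal Dx(t_j).$$

The first term has second moment $\pi^2/b^2$, and the third is controlled by (26). For the second we use the Gaussian divergence inequality [Nualart, 2006, Section 1.3]: for a smooth vector field $Y$ of a standard normal vector $\zeta$, bounded with bounded derivative,

$$E(Y\cdot\zeta-\operatorname{div}Y)^2\le E|Y|^2+E\|\nabla Y\|_{HS}^2 .$$

With (25) and its version for derivatives, this gives the bound $C(1+\sum_l b_l^2)/b^2$.

Hence $E\mathcal S^2\le C_1/b^2$, and so $E(\tilde\tau-\tau)^2\ge b^2/C_1$. As $|\tilde\tau-\tau|\le2b$,

$$\Pr\big(|\tilde\tau-\tau|\ge b/\sqrt{2C_1}\big)\ge1/(8C_1).$$

Truncating the cosine series at frequency $1/h$ shows that $\Omega_h\le Ch^s(\sum_k k^{2s}|g_k|^2)^{1/2}$. A non-random forcing has $\nu=0$. So the realized $g$ lies outside $\mathcal G_s$ with probability at most $C\varepsilon^2/\delta^2$. Fix $\varepsilon$ so that this is less than $1/(16C_1)$. Since $b$ is of order $r_n$, some realization $(\theta_0,g)$ has the required property. □

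Theorems 2.3–2.5 show that $r_n$ is the minimax rate on $\mathcal G_s$, for every $0\le s\le1$, whenever $1/\mu$ is bounded in probability uniformly over $\theta_0$ and the class. Section 3.2 gives a model in which this holds.

## 3 Calculations for profiling with rough inputs

### 3.1 The limiting criterion

For an input that is constant between switches,

$$Q(\theta)=\sum_{\text{switches }t}\chi(t)^2\,|m_\theta(t)-m_\theta(t-)|^2 .$$

Profiling then matches the jumps that the switches produce in $\dot x$.

Suppose instead that a known Brownian motion $W$ is injected into every equation, so that

$$dX=\{f(X|\theta_0)+g\}dt+dW .$$

Then $x=X-W$ satisfies (2) with input $u=W$ and vector field $f(x+u|\theta)$. We find

$$Q(\theta)=\int_0^1\chi^2\,\|f_x(X|\theta)-f_x(X|\theta_0)\|_{HS}^2\,dt .$$

In this design, every change of parameter that alters the Jacobian along the path is detected, for any fixed $g\in L^2$.

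### 3.2 The joint criterion

Take $d=1$, $u=(3+\sin W)/2$, $f=\theta u$ on the relevant range, and $g\equiv\delta$. Suppose that $\Theta\supset[\theta_0,\theta_0+\delta/2]$. Here $g\in\mathcal G_1$, and

$$\mu=\tfrac14\int_0^1\chi^2\cos^2W\,dt$$

is positive almost surely and does not depend on $\theta_0$ or $g$. By Theorem 2.3, the profiled estimate with $\lambda=n^{-2/5}$ has error $O_p(n^{-1/5})$.

**Proposition 3.1.** *In this example, for every $n$ and every non-random $\lambda\in(0,\infty]$, the estimate that minimizes (3) jointly in $(z,\theta)$ exceeds $\theta_0$ by at least $\delta/2$ with probability at least $1/2$. The value $\lambda=\infty$ denotes least squares over exact solutions.*

*Proof.* Minimizing over $z$ leaves $\lambda\langle Dy-\theta\bar u,\,G(Dy-\theta\bar u)\rangle$. The unconstrained minimizer of this quadratic is

$$\theta_0+\frac{\delta\langle G\bar u,1\rangle+\sigma\langle G\bar u,D\xi\rangle}{\langle G\bar u,\bar u\rangle}.$$

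The matrix $G^{-1}$ is positive definite with non-positive off-diagonal entries, so $G$ has non-negative entries. Since $1\le\bar u\le2$, we have $\langle G\bar u,\bar u\rangle\le2\langle G\bar u,1\rangle$. Given $u$, the noise term is symmetric about zero, and the claim follows. For $\lambda=\infty$, replace $\lambda G$ by $(DD^T)^{-1}$. □

### 3.3 Choosing the smoothing parameter

The value of $\lambda$ in Theorem 2.3 depends on $s$. The comparison method of [Lepski, 1990] removes this dependence at a logarithmic cost.

Let $h$ range over the powers of two in $[n^{-1/3}\log n,\,1/\log n]$, and put $\tau_h=(nh^3)^{-1/2}\log^2n$. Let $\hat h$ be the largest such $h$ for which

$$|\hat\theta_{h^2}-\hat\theta_{k^2}|\le\tau_k\quad\text{for every smaller grid value }k .$$

**Proposition 3.2.** *Assume (A1)–(A3), and fix $\theta_0$ and $g\in\mathcal G_s$ with $0<s\le1$. Then*

$$\Pr\big(\mu>0,\ |\hat\theta_{\hat h^2}-\theta_0|>Cr_n\log^2n\big)\to0 .$$

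*If $g=0$, the same holds with $n^{-1/2}\log^{7/2}n$ in place of $r_n\log^2n$.*

*Proof.* Let $h_*$ be the largest grid value not exceeding $n^{-1/(2s+3)}$, or the largest grid value if $g=0$. For $h\le h_*$, Lemma 2.4 gives $EZ_1\le C(nh^3)^{-1/2}$. The grid has $O(\log n)$ points, so $\max_{h\le h_*}Z_1/\tau_h\to0$ in probability. The sums of $E\eta^2$ and $EZ_2$ over the grid also tend to zero.

By (19), on $\{\mu>0\}$ and outside an event of vanishing probability, $|\hat\theta_{h^2}-\theta_0|\le\tau_h/2$ for all $h\le h_*$. Since $\tau_h$ decreases in $h$, it follows that $\hat h\ge h_*$. The error of $\hat\theta_{\hat h^2}$ is then at most $3\tau_{h_*}/2$. □

Thus, when $\mu>0$, a single procedure comes within logarithmic factors of the parametric rate if (1) is correct, and of $r_n$ if the forcing lies in $\mathcal G_s$ for some $0<s\le1$.
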